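\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Int}{{\rm int}}
\newcommand{\1}{\mathbf{1}}

\title{Exponential Weights with Constant Learning Rates:\\ Payoff Ties and Absorption Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite game played repeatedly by exponential weights algorithms which have constant learning rates and react to realized actions. D'Andrea, Gensbittel and Renault proved that in strong coordination games this process converges almost surely to a strict Nash equilibrium. We strengthen their theorem in two ways. First, we prove almost sure convergence, for all learning rates, in a class of $n$-player games with payoff ties. Besides strong coordination games, it contains all polymatrix ordinal potential games, singleton congestion games with strictly increasing costs, symmetric two-action games, and common payoff games with two payoff values. Second, we show that in strong coordination games the time $T$ after which the equilibrium is always played has moments of all orders, which answers a question of these authors. More precisely, $\P(T>t)=e^{-\Theta(t)}$ with two players, or with three players and two actions, and $\P(T>t)=e^{-\Theta(\log^2 t)}$ in all other cases.
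\end{abstract}

\noindent\textbf{Keywords:} Repeated Games, Exponential Weights Algorithms, Potential Games, Absorption Time.

\section{Introduction}

\textbf{Motivation:}
Suppose that every player of a finite game runs the exponential weights (EW) algorithm, with a fixed learning rate of their own, and updates it with the actions actually chosen by the others. The mixed action profile $p^t$ is then a Markov chain whose steps do not shrink, so that it cannot be compared asymptotically with a differential equation. D'Andrea, Gensbittel and Renault \cite{DGR} showed that it nevertheless converges in strong coordination games, in which the players are paid only when they all choose the same action. They asked whether convergence extends to common payoff games. They also asked whether the time needed to coordinate can be bounded, and whether it is integrable.

Payoff ties matter for both questions. A player who is indifferent between two actions may keep mixing them, while rare deviations of the others keep changing the mixture. The process may also wait for a very long time near a profile at which no unilateral deviation changes any payoff. Ties are common in structured games, such as congestion games with identical resources.

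\medskip
\textbf{Related literature:}
The closest work is \cite{DGR}. Its Theorem 3 is the convergence result just described, and its Theorem 2 identifies the possible limits in an arbitrary game. It also reports convergence in $2\times2$ common payoff games, and shows that the expected potential need not be a submartingale, even for small learning rates.

With suitable decreasing learning rates, EW converges in potential games \cite{HCM}, and its locally stable points are studied in \cite{GVM}. A noisy variant with a small constant rate is analyzed for congestion games in \cite{KPT}. When players observe expected payoffs, the dynamics is deterministic. It can then be chaotic in congestion games \cite{PPP}, and can need a time exponential in the number of actions to approach equilibrium in potential games \cite{APPS}. These results concern other processes than ours.

Our proofs borrow three ideas. Using a history of positive probability to improve the potential is classical in learning with inertia, see \cite{MAS}. Bounding the probability of localization from below by a geometric series, uniformly in the starting point, and then restarting, is the method of \cite{CMSV,MSh} for growth models with log-linear rates. It is also used near strict equilibria in \cite{DGR}. Finally, Lemma \ref{drift} below refines the supermartingale estimate in the proof of Theorem 3 of \cite{DGR}. For the tail of the analogous ``time of monopoly'' in nonlinear P\'olya urns, see \cite{GG}.

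\medskip
\textbf{Our contribution:}
Theorem \ref{conv} gives almost sure convergence of $p^t$ in every ordinal potential game whose ties satisfy a combinatorial condition, which we call tameness. There is no restriction on the number of players, the learning rates or the interior starting point. The theorem contains Theorem 3 of \cite{DGR} and applies to the classes listed in the abstract. It does not cover every common payoff game with three or more players, and that question remains open.

Theorem \ref{time} settles the question on the absorption time in strong coordination games. It bounds the expectation in terms of the starting point, and determines the tail up to the constant in the exponent, for all numbers of players and actions. The tail is exponential if every pure Nash equilibrium is strict, and of log-normal type otherwise.

Section \ref{sec:model} recalls the model. Section \ref{sec:plateaus} studies the process near a product set on which the potential is constant. The two theorems are proved in Sections \ref{sec:conv} and \ref{sec:time}, and Section \ref{sec:open} lists open questions.

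\section{Model}\label{sec:model}

Let $G$ be a finite game with players $i=1,\dots,n$, where $n\ge2$, action sets $A_i$ and payoff functions $u_i:A\to\R$, where $A=\prod_iA_i$.

\medskip
\noindent\textbf{Notations:} We write $\Delta=\prod_i\Delta(A_i)$ for the set of mixed action profiles, $\Int(\Delta)$ for its relative interior, and $d=\sum_i|A_i|$. An element $p$ of $\Delta$ is also viewed as a product probability on $A$.

\medskip
Fix learning rates $\eta_i>0$ and $p^0\in\Int(\Delta)$. Let $\F_t$ be the $\sigma$-algebra generated by $a^0,\dots,a^{t-1}$. Given $\F_t$, the profile $a^t$ has law $p^t$, and
\begin{equation}\label{update}
p_i^{t+1}(k)=\frac{p_i^t(k)\,e^{\eta_iu_i(k,a^t_{-i})}}{\sum_{l\in A_i}p_i^t(l)\,e^{\eta_iu_i(l,a^t_{-i})}},\qquad k\in A_i.
\end{equation}
Choose $0<g\le h$ such that every nonzero number of the form $\eta_i|u_i(k,a_{-i})-u_i(l,a_{-i})|$ lies in $[g,h]$. Then
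\begin{equation}\label{step}
e^{-h}\le p_i^{t+1}(k)/p_i^t(k)\le e^h.
\end{equation}

A function $\Phi:A\to\R$ is an \emph{ordinal potential} \cite{MS} if $u_i(k,a_{-i})-u_i(l,a_{-i})$ and $\Phi(k,a_{-i})-\Phi(l,a_{-i})$ always have the same sign (positive, negative or zero). Every common payoff game has one.

Following \cite{DGR}, a Nash equilibrium $p$ has \emph{equalizing payoffs}, or is a NEEP, if each player $i$ is indifferent among the actions in the support of $p_i$ against every $a_{-i}$ in the support of $p_{-i}$. We use three known results.
\begin{itemize}
\item \cite[Theorem 2]{DGR}: for $p^0\in\Int(\Delta)$, almost surely, if $(p^t)_t$ converges then its limit is a NEEP.
\item L\'evy's 0--1 law: for any event $E$ determined by the play, $\P(E|\F_t)\to\1_E$ almost surely.
\item The Azuma--Hoeffding inequality: if each $X_s$ is $\F_{s+1}$-measurable with values in $[0,M]$, then $\sum_{s<t}(X_s-\E(X_s|\F_s))$ exceeds $y>0$ with probability at most $e^{-2y^2/(tM^2)}$. The same holds for the opposite of this sum.
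\end{itemize}

\section{Plateaus}\label{sec:plateaus}

In this section and the next, $G$ has an ordinal potential $\Phi$, and actions of different players are regarded as distinct.

\begin{definition}
A \emph{plateau} is a nonempty product set $S=\prod_iS_i\subset A$ on which $\Phi$ takes a constant value $v$. An action $k\in A_i\setminus S_i$ is called an \emph{outside} action. It is
\begin{itemize}
\item \emph{neutral} if $\Phi(k,a_{-i})=v$ for all $a\in S$,
\item \emph{better} if $\Phi(k,a_{-i})>v$ for some $a\in S$,
\item \emph{worse} otherwise.
\end{itemize}
Let $\bar S_i$ consist of $S_i$ and the neutral actions of player $i$, and let $\bar S=\prod_i\bar S_i$. A profile $b$ is \emph{flat} if $S[b]:=\prod_i(S_i\cup\{b_i\})$ is a plateau.
\end{definition}

Profiles in $S$ are flat, and flat profiles belong to $\bar S$. Adding one neutral action to $S$ gives a plateau, but adding several may not. The next definition restricts the joint effect of neutral actions.

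\begin{definition}
A plateau $S$ with value $v$ is
\begin{itemize}
\item \emph{decoupled} if $\Phi(\cdot,b_{-i})$ is constant on $S_i$ for every player $i$ and every $b\in\bar S$;
\item \emph{monotone} if, for every player $i$ and every neutral $k\in A_i$, the number $\Phi(k,b_{-i})-v$ is nonnegative for all flat $b$, or nonpositive for all flat $b$ (the sign may depend on $k$).
\end{itemize}
It is \emph{tame} if it is decoupled or monotone. The game is \emph{tame} if all its plateaus are.
\end{definition}

Given $S$ and $p\in\Int(\Delta)$, we set
\[
q_i(s)=\frac{p_i(s)}{p_i(S_i)}\quad(s\in S_i),\qquad
x_k=\frac{p_i(k)}{p_i(S_i)}\quad(k\in A_i\setminus S_i),\qquad
\mu_S(p)=\min_{i,\;s\in S_i}p_i(s).
\]
We write $q\ge\delta$ when all the $q_i(s)$ are at least $\delta$. Note that $1-p(S)\le\sum_kx_k$.

Let $S$ be tame. We call \emph{safe} the flat profiles if $S$ is monotone, and all the profiles of $\bar S$ otherwise. If $a$ is safe, each player $i$ is indifferent among the actions of $S_i$ against $a_{-i}$. So for $k\in A_i\setminus S_i$, the number $\xi_k(a)=\eta_i(u_i(k,a_{-i})-u_i(s,a_{-i}))$ does not depend on $s\in S_i$, and \eqref{update} gives
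\begin{equation}\label{safe}
a^t\text{ safe}\quad\Longrightarrow\quad q^{t+1}=q^t\ \text{ and }\ x_k^{t+1}=x_k^t\,e^{\xi_k(a^t)}.
\end{equation}
If $a$ is flat, $\xi_k(a)$ has the sign of $\Phi(k,a_{-i})-v$.

The first lemma bounds the probability of a non-flat profile by that of a flat profile at which some $x_k$ changes.

\begin{lemma}\label{compare}
Let $S$ be a plateau with value $v$, and let $b\in\bar S$ be non-flat. There is $z\in S[b]$ with $\Phi(z)\ne v$ and at least two outside coordinates, such that the following holds whenever $z_j\notin S_j$. Any profile $z^j=(s,z_{-j})$ with $s\in S_j$ is flat, and if $q\ge\delta$ and $p(S)\ge1/2$, then
\[
p(b)\le2\delta^{-n}\,x_{z_j}\,p(z^j).
\]
\end{lemma}

\begin{proof}
Among the $z\in S[b]$ with $\Phi(z)\ne v$, take one for which $J=\{j:z_j\notin S_j\}$ has the fewest elements. Since $b\in\bar S$, we have $|J|\ge2$. Every profile of $S[z^j]$ lies in $S[b]$ and has fewer than $|J|$ outside coordinates, so $z^j$ is flat. Finally, with $P=\prod_{i\in J\setminus\{j\}}p_i(z_i)$, we have $p(b)\le x_{z_j}P$ and $p(z^j)\ge\delta^np(S)P$.
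\end{proof}

We say that the play \emph{settles on} $S$ if $a^t$ is safe for all large $t$, $\liminf_t\mu_S(p^t)>0$, and $x_k^t\to0$ for every better or worse action $k$. A stage $t$ is a \emph{$\delta'$-challenge} to $S$ if $\mu_S(p^t)\ge\delta'$ and some better or neutral action has probability at least $\delta'$ at that stage. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{local}
Let $S$ be a tame plateau and $\delta\in(0,1)$. There exist $c,\delta'>0$ such that for every $p^0\in\Int(\Delta)$ with $\mu_S(p^0)\ge\delta$,
\[
\P_{p^0}(\text{the play settles on $S$, or some stage is a $\delta'$-challenge to $S$})\ge c.
\]
\end{lemma}

\begin{lemma}\label{maximal}
Let $S$ be a monotone plateau with at least one neutral action. For every $p^0\in\Int(\Delta)$,
\[
\P_{p^0}(a^t\text{ is flat for all large $t$, and }p^t(S)\to1)=0.
\]
\end{lemma}

\section{A Convergence Theorem for Games with Ties}\label{sec:conv}

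\begin{theorem}\label{conv}
Let $G$ be a tame ordinal potential game. For all learning rates and every $p^0\in\Int(\Delta)$, the following holds $\P_{p^0}$-almost surely.
\begin{enumerate}
\item[a)] $(p^t)_t$ converges to a NEEP $p^\infty$, whose support $S$ is a plateau. Moreover $p_i^t(\cdot\,|S_i)=p_i^\infty$ for all $i$ and all large $t$.
\item[b)] If $S$ is monotone, then it has no neutral action, $a^t\in S$ for all large $t$, and no NEEP has a support strictly containing $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a trajectory, call a plateau $S$ \emph{persistent} if $\limsup_t\mu_S(p^t)>0$. Since $\max_ap^t(a)\ge1/|A|$, some singleton is persistent. Call $S$ \emph{leading} if it is maximal for inclusion among the persistent plateaus of largest value. Every trajectory has a leading plateau. If $S$ is leading, then for every better or neutral action $k\in A_i$,
\begin{equation}\label{leading}
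\min\{\mu_S(p^t),\,p_i^t(k)\}\xrightarrow[t\to\infty]{}0.
\end{equation}
Indeed, suppose that \eqref{leading} fails. If $k$ is better, a singleton $\{(k,a_{-i})\}$ of larger value is persistent. If $k$ is neutral, the plateau obtained by adding $k$ to $S_i$ is persistent.

Let $E(S,\delta)$ be the event that $S$ is leading and $\mu_S(p^t)\ge\delta$ infinitely often. Countably many of these events cover all trajectories, so we may argue on one of them. Take $c,\delta'$ from Lemma \ref{local}. Let $H_r$ be the event that the play settles on $S$ or that some stage $t\ge r$ is a $\delta'$-challenge to $S$. By the Markov property, $\P(H_r|\F_t)\ge c$ whenever $t\ge r$ and $\mu_S(p^t)\ge\delta$. By L\'evy's law, almost surely on $E(S,\delta)$, all the events $H_r$ occur. By \eqref{leading} there are only finitely many $\delta'$-challenges, hence the play settles on $S$.

Now $\liminf_t\mu_S(p^t)>0$, so \eqref{leading} shows that the probabilities of the neutral actions tend to $0$. So do those of the other outside actions, by the definition of settling. By \eqref{safe}, $q^t$ is eventually constant. Thus $p^t$ converges to this constant, which has support $S$ and is a NEEP by \cite[Theorem 2]{DGR}. This proves a).

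If $S$ is monotone, safe profiles are flat, and Lemma \ref{maximal} shows that there is no neutral action. The safe profiles are then exactly those of $S$. Finally, the support of any NEEP is a plateau, and a plateau strictly containing $S$ would provide a neutral action.
\end{proof}

\begin{corollary}\label{classes}
For all learning rates and every $p^0\in\Int(\Delta)$, the EW process converges almost surely to a NEEP in each of the following classes of $n$-player games.
\begin{enumerate}
\item[a)] Ordinal potential games which are polymatrix, that is, $u_i(a)=\sum_{j\ne i}u_{ij}(a_i,a_j)$. This includes congestion games with affine costs, and networks in which every edge carries a two-player common payoff game.
\item[b)] Congestion games in which each action is a single resource $r$, whose cost $c_r$ is strictly increasing in the number of its users.
\item[c)] Symmetric games with two actions.
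\item[d)] Ordinal potential games in which two profiles differing in exactly one coordinate can have the same potential only if it equals $\min\Phi$ or $\max\Phi$. This includes common payoff games with two payoff values.
\end{enumerate}
In cases c) and d) all plateaus are monotone, so Theorem \ref{conv} b) also applies.
\end{corollary}

\begin{proof}
Congestion games have a potential \cite{Ros}. Let $S$ be a plateau with value $v$. For a) and b), fix $a\in S$, a player $i$ and $s\ne s'$ in $S_i$, and put $D(b)=u_i(s,b_{-i})-u_i(s',b_{-i})$. By the definition of neutral actions,
\begin{equation}\label{single}
D(b_j,a_{-j})=D(a)=0\qquad\text{for all }j\ne i\text{ and }b_j\in\bar S_j.
\end{equation}
We show that $D=0$ on $\bar S$, so that $S$ is decoupled.

a) Here $D(b)=\sum_{j\ne i}D_j(b_j)$ for some functions $D_j$, and by \eqref{single} each $D_j$ is constant on $\bar S_j$.

b) Here $D(b)=c_{s'}(1+n_{s'})-c_s(1+n_s)$, where $n_r$ counts the players other than $i$ who use $r$ in $b$. Let $j\ne i$ and $b_j\in\bar S_j\setminus\{a_j\}$. If $\{a_j,b_j\}$ met $\{s,s'\}$, the switch from $a_j$ to $b_j$ would change $(n_s,n_{s'})$ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Each of these changes $D$, contradicting \eqref{single}. Hence $n_s$ and $n_{s'}$ are constant on $\bar S$.

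c) Let the actions be $0$ and $1$, and let $f(k,r)$ be the payoff of action $k$ when $r$ other players choose $1$. A potential is $\Phi(a)=\varphi(|a|)$, where $|a|=\sum_ia_i$ and $\varphi(r)=\sum_{r'<r}(f(1,r')-f(0,r'))$. Let $I$ be the largest interval of integers containing $\{|a|:a\in S\}$ on which $\varphi=v$. If $b$ is flat, $\{|a|:a\in S[b]\}$ is such an interval, so it lies in $I$. Suppose that action $1$ of player $i$ is neutral. For flat $b$ we have $|(0,b_{-i})|\in I$, so $|(1,b_{-i})|\in I\cup\{\max I+1\}$. Thus $\Phi(1,b_{-i})-v$ takes at most one nonzero value. The case of action $0$ is symmetric, so $S$ is monotone.

d) If $v$ is an extreme value of $\Phi$, then $\Phi-v$ has constant sign on $A$. Otherwise $S$ has no neutral action. In both cases $S$ is monotone.
\end{proof}

\begin{remark}
Theorem \ref{conv} contains Theorem 3 of \cite{DGR}. In a strong coordination game (see Section \ref{sec:time}), the indicator of the diagonal is an ordinal potential as in d). If the limit plateau had value $0$, it would have an outside action, which could be neither neutral nor worse. This action would be a profitable deviation from $p^\infty$. So the limit is a diagonal profile. The same argument shows that in any nonconstant common payoff game with values in $\{0,1\}$, the players almost surely receive $1$ at all but finitely many stages.
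\end{remark}

\begin{remark}
In Corollary \ref{classes} a), the ordinal potential cannot be replaced by the weaker assumption that there is no cycle of strict unilateral improvements. Example 1 of \cite{DGR} is a two-player game without such cycles in which the process started at the uniform profile does not converge.
\end{remark}

\section{The Absorption Time in Strong Coordination Games}\label{sec:time}

In this section $G$ is a \emph{strong coordination game}. Every player has the action set $\{1,\dots,m\}$, with $m\ge2$. All payoffs are positive at the profiles $\bar k=(k,\dots,k)$, and zero elsewhere. Define
\[
T=\inf\{t\ge0:\ \exists k,\ \forall s\ge t,\ a^s=\bar k\},\qquad\pi(p)=\max_kp(\bar k),\qquad\beta=1-\frac1n.
\]
It is shown in \cite{DGR} that $T<\infty$ almost surely. We do not use this fact.

\begin{theorem}\label{time}
There are constants $c,C>0$, depending only on the game and the learning rates, such that the following holds for every $p^0\in\Int(\Delta)$.
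\begin{enumerate}
\item[a)] $\E_{p^0}(T)\le C\pi(p^0)^{-\beta}$, and $\P_{p^0}(T>t)\le e^{-c\log^2t}$ for all integers $t\ge C\pi(p^0)^{-4}$. In particular, all moments of $T$ are finite.
\item[b)] If $n\ge4$, or if $n=3$ and $m\ge3$, then $\P_{p^0}(T>t)\ge e^{-C\log^2t}$ for all large $t$.
\item[c)] If $n=2$, or if $n=3$ and $m=2$, then $e^{-Ct}\le\P_{p^0}(T>t)\le e^{-ct}$ for all large $t$.
\end{enumerate}
\end{theorem}

We first rewrite the dynamics. Put $\theta_{ik}=\eta_iu_i(\bar k)\in[g,h]$, $\pi_t=\pi(p^t)$ and $Y_t=-\log\pi_t$. Let $I^t_{ik}$ be the indicator that all players other than $i$ choose $k$ at stage $t$. For each $i$, at most one $I^t_{ik}$ is nonzero, so \eqref{update} becomes
\begin{equation}\label{logp}
\log p_i^{t+1}(k)=\log p_i^t(k)+\theta_{ik}I^t_{ik}-W_i^t,\qquad
W_i^t=\sum_lI^t_{il}\log\big(1+p_i^t(l)(e^{\theta_{il}}-1)\big).
\end{equation}
Let $W_t=\sum_iW_i^t$ and $C_1=nme^h$. Since $p_i^t(l)\,\E(I^t_{il}|\F_t)=p^t(\bar l)\le\pi_t$, we have
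\begin{equation}\label{W}
0\le W_t\le nh,\qquad\E(W_t|\F_t)\le C_1\pi_t.
\end{equation}

The proof in \cite{DGR} shows that $e^{Y_t}$ is a supermartingale while it is large. We need the same property for a function which grows much faster.

\begin{lemma}\label{drift}
Let $\gamma=1/(6n^2h)$. There exist $\pi_*\in(0,1)$ and $c_1>0$ such that, on the event $\{\pi_t<\pi_*\}$,
\[
\E\big(e^{\beta Y_{t+1}}|\F_t\big)\le e^{\beta Y_t}-c_1\qquad\text{and}\qquad\E\big(e^{\gamma Y_{t+1}^2}|\F_t\big)\le e^{\gamma Y_t^2}.
\]
\end{lemma}

\begin{proof}
Choose $k$ with $p^t(\bar k)=\pi_t$ and a player $i$ with $p_i^t(k)\le\pi_t^{1/n}$, and put $I=I^t_{ik}$. Then $\E(I|\F_t)=\pi_t/p_i^t(k)\ge\pi_t^\beta$, and \eqref{logp} gives
\begin{equation}\label{Y}
0\le Y_{t+1}\le-\log p^{t+1}(\bar k)\le Y_t+W_t-gI.
\end{equation}
For $\F_t$-measurable $\lambda,\lambda'\ge0$, we have $e^{\lambda W_t-\lambda'I}\le e^{-\lambda'I}+e^{\lambda W_t}-1$ and $e^{\lambda W_t}-1\le\lambda e^{\lambda nh}W_t$. By \eqref{W},
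\begin{equation}\label{mgf}
\E\big(e^{\lambda W_t-\lambda'I}|\F_t\big)\le1-(1-e^{-\lambda'})\pi_t^\beta+C_1\lambda e^{\lambda nh}\pi_t.
\end{equation}
Take $\lambda=\beta$ and $\lambda'=\beta g$, and multiply by $e^{\beta Y_t}=\pi_t^{-\beta}$. This gives
\[
\E(e^{\beta Y_{t+1}}|\F_t)\le e^{\beta Y_t}-(1-e^{-\beta g})+C_1e^{nh}\pi_t^{1/n},
\]
and the first inequality follows for $\pi_*$ small.

If $Y_t\ge nh$, then $2Y_t+W_t-gI\in[Y_t,3Y_t]$, so \eqref{Y} implies $Y_{t+1}^2-Y_t^2\le3Y_tW_t-gY_tI$. Apply \eqref{mgf} with $\lambda=3\gamma Y_t$ and $\lambda'=\gamma gY_t$. The last term of \eqref{mgf} equals $3\gamma C_1Y_te^{-Y_t/(2n)}\pi_t^\beta$, which is smaller than $(1-e^{-\gamma gY_t})\pi_t^\beta$ for large $Y_t$. This gives the second inequality.
\end{proof}

The next lemma, proved in the Appendix, shows that few good opportunities to coordinate are missed.

\begin{lemma}\label{attempts}
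For $\delta\in(0,1)$, let $N_\delta$ be the number of stages $t<T$ with $\pi_t\ge\delta$. There exist $c_2,C_2>0$, depending on $\delta$ but not on $p^0$, such that $\P_{p^0}(N_\delta\ge y)\le C_2e^{-c_2y}$ for all $y\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{time}]
a) Let $R=\frac12\log t$. For $t\ge\pi(p^0)^{-4}$ we have $Y_0\le R/2$. Put $V_s=e^{\gamma Y_s^2}$. By \eqref{Y}, $V_{s+1}$ is at most a constant $C_3$ when $\pi_s\ge\pi_*$. So by Lemma \ref{drift}, $V_s-C_3s$ is a supermartingale. Stopping it when $Y_s$ first exceeds $R$, we get
\begin{equation}\label{deep}
\P\Big(\max_{s\le t}Y_s>R\Big)\le\big(e^{\gamma R^2/4}+C_3t\big)e^{-\gamma R^2}.
\end{equation}

Let $H=\inf\{s\ge0:\pi_s\ge\pi_*\}$. The first inequality of Lemma \ref{drift} and optional stopping give
\begin{equation}\label{hit}
\E_p(H)\le\pi(p)^{-\beta}/c_1\qquad\text{for all }p\in\Int(\Delta).
\end{equation}
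Let $L=\lceil2\sqrt t/c_1\rceil$ and $J=\lfloor t/L\rfloor$. For $0\le j<J$, let $B_j$ be the indicator that $Y_{jL}>R$ or that $\pi_s\ge\pi_*$ for some $s\in[jL,(j+1)L)$. When $Y_{jL}\le R$ we have $\pi_{jL}^{-\beta}\le\sqrt t$, so \eqref{hit} and Markov's inequality give $\E(B_j|\F_{jL})\ge1/2$. By Azuma--Hoeffding, $\P(\sum_jB_j<J/4)\le e^{-J/8}$. If $T>t$ and $\max_{s\le t}Y_s\le R$, then $N_{\pi_*}\ge\sum_jB_j$. With \eqref{deep} and Lemma \ref{attempts}, we obtain
\[
\P(T>t)\le\big(e^{\gamma R^2/4}+C_3t\big)e^{-\gamma R^2}+e^{-J/8}+C_2e^{-c_2J/4}.
\]
As $J$ is of order $\sqrt t$, this is at most $e^{-c\log^2t}$ once $t$ exceeds a constant independent of $p^0$.

This bound shows that $M=\sup\{\E_p(T):p\in\Int(\Delta),\ \pi(p)\ge\pi_*\}$ is finite. By the strong Markov property $\E_{p^0}(T)\le\E_{p^0}(H)+M$, and \eqref{hit} gives the bound on the expectation.

\medskip
b) Choose a profile $b$ in which no $n-1$ players agree: $b=(1,1,2,\dots,2)$ if $n\ge4$, and $b=(1,2,3)$ if $n=3$. Playing $b$ leaves $p^t$ unchanged. Put
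\[
\varepsilon=\min_{i,k}p_i^0(k),\qquad L=\big\lceil g^{-1}\log\big(2n(t+1)/\varepsilon\big)\big\rceil.
\]
Consider the following history of length $nL$. For $i=1,\dots,n$ in turn, during $L$ stages, all players other than $i$ choose $b_i$ while player $i$ chooses a fixed different action. Since $n\ge3$, such a stage only increases the weight that player $i$ gives to $b_i$. Each mixed action is thus modified $L$ times, and by \eqref{step} the history has probability at least $(\varepsilon e^{-hL})^{n^2L}$.

After this history, $1-p^{nL}(b)\le ne^{-gL}/\varepsilon\le1/(2(t+1))$. So with conditional probability at least $1/2$, the profile $b$ is played during the next $t+1$ stages, and then $T>t$. Hence
\[
\P(T>t)\ge\tfrac12(\varepsilon e^{-hL})^{n^2L}=\exp\big(-(n^2h/g^2+o(1))\log^2t\big).
\]

\medskip
c) In these cases some $n-1$ players agree in every profile, so at each stage some $I^s_{ik}$ equals $1$. Put $\Lambda_s=-\sum_{i,k}\log p_i^s(k)\ge0$. By \eqref{logp}, $\Lambda_{s+1}-\Lambda_s\le mW_s-g$. Therefore, for $t\ge4\Lambda_0/g$, every trajectory satisfies $\sum_{s<t}W_s\ge3gt/(4m)$. By \eqref{W} and Azuma--Hoeffding, outside an event of probability exponentially small in $t$,
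\[
C_1\sum_{s<t}\pi_s\ge\sum_{s<t}\E(W_s|\F_s)\ge\frac{gt}{2m}.
\]
With $\delta=g/(4mC_1)$, this reads $\sum_{s<t}\pi_s\ge2\delta t$, so at least $\delta t$ stages $s<t$ satisfy $\pi_s\ge\delta$. If moreover $T>t$, then $N_\delta\ge\delta t$, and Lemma \ref{attempts} gives the upper bound.

For the lower bound, $\bar1$ is played at all of the stages $0,\dots,t$ with probability at least $\prod_{j\ge0}(1+e^{-gj}/p^0(\bar1))^{-n}>0$. By \eqref{step}, player 1 then chooses action $2$ at stage $t+1$ with probability at least $p_1^0(2)e^{-h(t+1)}$, in which case $T>t$.
\end{proof}

\begin{remark}
The profile $b$ in part b) is a pure Nash equilibrium which is not strict. In the cases of part c) there is no such equilibrium. So $T$ has a finite exponential moment if and only if every pure Nash equilibrium of the game is strict.
\end{remark}

\begin{remark}
The exponent $\beta$ in part a) cannot be lowered when $n\ge4$ and $m\ge3$. Take $b=(1,1,2,\dots,2)$. Let each player $i$ give probability $\varepsilon$ to action $3$, probability $\varepsilon^n$ to every action other than $3$ and $b_i$, and the rest to $b_i$. Then $\pi(p^0)=\varepsilon^n$. The process does not move until $n-1$ players agree, which has probability $O(\varepsilon^{n-1})$ at each stage. So as $\varepsilon\to0$, $\E_{p^0}(T)$ is at least of order $\varepsilon^{-(n-1)}=\pi(p^0)^{-\beta}$.
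\end{remark}

\section{Open questions}\label{sec:open}

\begin{enumerate}
\item Does EW converge in every common payoff game? The proof of Theorem \ref{conv} shows that, up to a null event, convergence can only fail on trajectories with no tame leading plateau. Plateaus which are not tame exist with three players. For instance, let the actions be $0$ and $1$, and let the common payoff be $1$ at $(0,1,1)$, $-1$ at $(1,1,1)$ and $0$ elsewhere. Then $\{0,1\}\times\{0\}\times\{0\}$ is not tame.
\item Does Theorem \ref{conv} b) also hold when the limit plateau is decoupled?
\item In the cases of Theorem \ref{time} b), does $\log\P(T>t)/\log^2t$ converge, and to what limit?
\end{enumerate}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{local}.}

Put $\kappa=\delta^n(1-e^{-g/2})^2/3$, and take $\varepsilon>0$ with $de^h\varepsilon\le\kappa/2$. We will decrease $\varepsilon$ once more below, independently of $p^0$. In Steps 1 to 3 we assume, instead of $\mu_S(p^0)\ge\delta$, that
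\begin{equation}\label{start}
q^0\ge\delta,\qquad x_k^0\le\varepsilon\ \text{ for all outside }k,\qquad x_k^0\le\varepsilon^2\ \text{ for all worse }k.
\end{equation}
Let $R_t$ be the event that $a^0,\dots,a^{t-1}$ are safe and $x_k^s\le\varepsilon$ for all outside $k$ and all $s\le t$. On $R_t$ we have $q^t=q^0$ and $p^t(S)\ge1-d\varepsilon\ge1/2$. Define $X_k^0=x_k^0$, and
\[
X_k^{t+1}=\begin{cases}X_k^te^{\xi_k(a^t)}&\text{if $R_t$ holds and $a^t$ is safe,}\\ X_k^t&\text{otherwise.}\end{cases}
\]
By \eqref{safe}, $X_k^t=x_k^t$ on $R_t$, and $X_k^t\le\varepsilon e^h$ always.

\medskip
\emph{Step 1: better and worse actions.} Let $k$ be such an action, and put $\psi(\alpha)=\sum_{a\in S}q^0(a)e^{\alpha\xi_k(a)}$. Some $a\in S$ has $|\xi_k(a)|\ge g$, so
\[
(\psi(1)-1)-2(\psi(1/2)-1)=\sum_{a\in S}q^0(a)\big(e^{\xi_k(a)/2}-1\big)^2\ge3\kappa.
\]
Hence we can fix $\alpha\in\{1/2,1\}$ with $|\psi(\alpha)-1|\ge\kappa$. If $k$ is worse, then $\psi(1)-1\le-\delta^n(1-e^{-g})\le-\kappa$, and we take $\alpha=1$.

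On $R_t$, the conditional expectation of $(X_k^{t+1}/X_k^t)^\alpha$ differs from $\psi(\alpha)$ by at most $e^h(1-p^t(S))\le\kappa/2$. So $((X_k^t)^\alpha)_t$ is a submartingale or a supermartingale, according to the sign of $\psi(\alpha)-1$. In both cases its drift at stage $t$ has absolute value at least $\frac\kappa2(x_k^t)^\alpha\1_{R_t}$. Since it takes values in $[0,(\varepsilon e^h)^\alpha]$, we get $\frac\kappa2\E\sum_t(x_k^t)^\alpha\1_{R_t}\le(\varepsilon e^h)^\alpha$. As $x_k^t\le\varepsilon^{1-\alpha}(x_k^t)^\alpha$ on $R_t$,
\begin{equation}\label{green}
\E\sum_{t\ge0}x_k^t\1_{R_t}\le\frac{2e^h}{\kappa}\,\varepsilon.
\end{equation}
If $k$ is worse, $(X_k^t)_t$ is a nonnegative supermartingale with $X_k^0\le\varepsilon^2$, so
\begin{equation}\label{worse}
\P\Big(\sup_tX_k^t>\varepsilon\Big)\le\varepsilon.
\end{equation}

\emph{Step 2: unsafe profiles.} Let $U$ be the event that for some $t$, $R_t$ holds and $a^t$ is unsafe. Then $\P(U)\le\sum_b\E\sum_tp^t(b)\1_{R_t}$, where $b$ ranges over the unsafe profiles. If $b\notin\bar S$, it contains a better or worse action $k$. Then $p^t(b)\le x_k^t$, and \eqref{green} applies.

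If $b\in\bar S$ is unsafe, then $S$ is monotone and $b$ is non-flat. Take $z$ and $z^j$ as in Lemma \ref{compare}, and let $k=z_j$, which is a neutral action. Then
\[
\E\sum_tp^t(b)\1_{R_t}\le2\delta^{-n}\,\E\sum_tx_k^t\,\1_{R_t}\1_{a^t=z^j}.
\]
As long as $R_t$ holds, the sequence $(x_k^t)$ is monotone and at most $\varepsilon$. Each play of $z^j$ multiplies or divides it by at least $e^g$, because $\Phi(z)\ne v$. So the last sum is at most $\varepsilon/(1-e^{-g})$ on every trajectory.

Altogether $\P(U)\le K\varepsilon$, where $K$ depends only on the game, the learning rates and $\delta$. We now fix $\varepsilon$ so that also $(K+d)\varepsilon\le1/2$.

\medskip
\emph{Step 3: conclusion under \eqref{start}.} By Step 2 and \eqref{worse}, with probability at least $1/2$, the event $U$ fails and $\sup_tX_k^t\le\varepsilon$ for all worse $k$. Suppose that this is the case.

If $R_t$ holds for all $t$, then all profiles played are safe and $\mu_S(p^t)\ge\delta/2$. By \eqref{green}, the play almost surely settles on $S$.

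Otherwise, let $t$ be the first stage at which $R_t$ fails. All earlier profiles were safe, so $q^t=q^0$ and $x_k^t=X_k^t\le\varepsilon e^h$ for all $k$. In particular $p^t(S)\ge1/2$. Some outside action has $x_k^t>\varepsilon$, and it is not a worse action. So $t$ is a $(\delta\varepsilon/2)$-challenge.

\medskip
\emph{Step 4: general starting point.} Assume only that $\mu_S(p^0)\ge\delta$, so that $q^0\ge\delta$ and $x_k^0\le1/\delta$. Choose an integer $L$ with $e^{-gL}/\delta\le\varepsilon^2$, and put $t_1=L|S|$. Fix a history of length $t_1$ in which each profile of $S$ is played $L$ times. By \eqref{step} it has probability at least $(\delta e^{-ht_1})^{nt_1}$. After it, $q^{t_1}=q^0$, $\mu_S(p^{t_1})\ge\delta e^{-ht_1}$, and $x_k^{t_1}\le\varepsilon^2$ for all worse $k$.

If some better or neutral $k$ has $x_k^{t_1}>\varepsilon$, then $t_1$ is a $(\delta\varepsilon e^{-ht_1})$-challenge. Otherwise $p^{t_1}$ satisfies \eqref{start}, and Step 3 applies from stage $t_1$. The lemma follows with $c=\frac12(\delta e^{-ht_1})^{nt_1}$ and $\delta'=\frac12\delta\varepsilon e^{-ht_1}$. \hfill$\Box$

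\subsection{Proof of Lemma \ref{maximal}.}

Suppose first that some neutral $k$ has $\xi_k\ge0$ on all flat profiles. If $a^t$ is eventually flat, then $x_k^t$ is eventually nondecreasing, so $p^t(S)$ cannot tend to $1$. We may therefore assume that $\xi_l\le0$ on flat profiles for every neutral $l$.

Let $E(r,\delta)$ be the event that $p^t(S)\to1$ and that, for all $t\ge r$, $a^t$ is flat, $q^t\ge\delta$ and $p^t(S)\ge1/2$. By \eqref{safe}, the event in the lemma is a countable union of such events. It suffices to find $c>0$, depending on $\delta$, such that
\begin{equation}\label{goal}
\P_{p^0}(E(0,\delta))\le1-c\qquad\text{for all }p^0\in\Int(\Delta).
\end{equation}
Indeed, then $\P(E(r,\delta)|\F_t)\le1-c$ for all $t\ge r$, and L\'evy's law gives $\P(E(r,\delta))=0$.

To prove \eqref{goal} we may assume that $q^0\ge\delta$ and $p^0(S)\ge1/2$. Let $k\in A_i$ be a neutral action for which $x_k^0$ is largest. Call a flat profile $a$ \emph{harmful} if $\xi_k(a)<0$, and \emph{harmless} if $\xi_k(a)=0$. Let $R_t$ now be the event that $a^0,\dots,a^{t-1}$ are harmless and $p^s(S)\ge1/2$ for all $s\le t$. On $R_t$ we have $q^t=q^0$ and $x_k^t=x_k^0$.

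Let $a$ be harmful. Then $b=(k,a_{-i})$ lies in $\bar S$ and is non-flat. The profile $z$ of Lemma \ref{compare} has $z_i=k$, since otherwise it would belong to the plateau $S[a]$. Choose $j\ne i$ with $z_j\notin S_j$. The flat profile $z^j$ contains $k$, so it is harmless, and $\xi_{z_j}(z^j)\le-g$. On $R_t$ we have $p_i^t(k)\ge x_k^0/2$, hence
\begin{equation}\label{harm}
p^t(a)\le\frac{p^t(b)}{p_i^t(k)}\le4\delta^{-n}\,\frac{x^t_{z_j}}{x_k^0}\,p^t(z^j).
\end{equation}

Put $K=4|A|\delta^{-n}/(1-e^{-g})$ and $f_t=\exp\big(-K\sum_{l\text{ neutral}}x_l^t/x_k^0\big)$. Define $F_0=f_0\ge e^{-Kd}$, and
\[
F_{t+1}=\begin{cases}f_{t+1}&\text{if $R_t$ holds and $a^t$ is harmless,}\\ 0&\text{if $R_t$ holds and $a^t$ is harmful,}\\ F_t&\text{otherwise.}\end{cases}
\]
We claim that $(F_t)_t$ is a submartingale. On $R_t$ we have $F_t=f_t$, and only harmful profiles can decrease $F$. If there are any, let $a$ be the most likely one under $p^t$. The expected loss is at most $|A|\,p^t(a)F_t$. The expected gain from the associated profile $z^j$ alone is at least
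\[
p^t(z^j)\,K(1-e^{-g})\,\frac{x^t_{z_j}}{x_k^0}\,F_t,
\]
which is at least $|A|\,p^t(a)F_t$ by \eqref{harm}. This proves the claim.

Since $F$ takes values in $[0,1]$ and stays at $0$ once it gets there, it never vanishes with probability at least $F_0\ge e^{-Kd}$. On $E(0,\delta)$ we have $x_k^t\to0$, so a harmful profile is played, and $F$ vanishes after the first one. This proves \eqref{goal} with $c=e^{-Kd}$. \hfill$\Box$

\subsection{Proof of Lemma \ref{attempts}.}

We define successive \emph{attempts}. An attempt starts at the first stage $s$, after the end of the previous attempt if there is one, at which $\pi_s\ge\delta$. Let $k$ be the smallest action with $p^s(\bar k)=\pi_s$. The attempt lasts until the first stage, included, at which $\bar k$ is not played. Let $\ell\in\{1,2,\dots,\infty\}$ be its length. We say that it \emph{fails} if $\ell<\infty$.

After $j$ plays of $\bar k$ in an attempt, each player has $(1-p_i(k))/p_i(k)\le e^{-gj}/\delta$. So, conditionally on the history before the attempt,
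\[
\P(\ell=\infty)\ge c_0:=\prod_{j\ge0}(1+e^{-gj}/\delta)^{-n}>0,\qquad\P(\ell=j+1)\le ne^{-gj}/\delta.
\]
For $c_2>0$ small enough, under the same conditioning,
\[
\E\big(e^{c_2\ell}\1_{\ell<\infty}\big)\le1-c_0+\frac n\delta\sum_{j\ge0}\big(e^{c_2(j+1)}-1\big)e^{-gj}\le1-\frac{c_0}2.
\]
Almost surely only finitely many attempts fail. Let $M$ be their total length. Summing over the number of failures and using the strong Markov property, we get $\E(e^{c_2M})\le\sum_{r\ge0}(1-c_0/2)^r=2/c_0$.

Every stage $t$ with $\pi_t\ge\delta$ belongs to an attempt, and if $t<T$ this attempt fails. Hence $N_\delta\le M$, and Markov's inequality gives the result with $C_2=2/c_0$. \hfill$\Box$

\end{document}
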